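# Approximating the Largest Scale at Which Convex Pieces Fit into a Polygonal Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of packing a list of convex polygons by translation into a polygonal region with holes. Every piece must be placed, and a common scale factor is to be maximized. For equal squares, this is a geometric dispersion problem and can be approximated within a constant. We show that the approximability of the general problem is polylogarithmic in the input length $n$. A randomized algorithm with expected polynomial running time always finds a packing whose scale is $\Omega(1/\log^{45} n)$ times the optimum. Unless P = NP, no polynomial algorithm achieves a factor better than $O(\log\log n/\log n)$, even for parallelograms. Under the same assumption, no constant factor is possible for axis-parallel rectangles in a rectilinear region with coordinates given in binary.

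**Key Words.** Packing, Nesting, Dispersion, Convex polygons, Bounds on approximation factors.

## 1. Introduction: Unequal Pieces and Irregular Regions

When parts are cut from a hide or from a partly used metal sheet, the parts differ from each other, and the material has an irregular outline and defects. Baur and Fekete [8] single out these two difficulties of planar packing: the shape of the objects and the shape of the region. They deal with the second, by asking for the largest size at which $k$ equal squares fit into a polygonal region. For this problem, $\max_L\mathrm{PACK}(k)$, the greedy method of Ravi et al. [15] gives a factor of $\frac12$. Baur and Fekete rule out an approximation scheme, unless P = NP, and obtain a factor of $\frac23$ for the related problem of rectilinear dispersion with boundaries.

Here we allow both difficulties at once.

$\max_\lambda \mathrm{PACK}(Q_1,\dots,Q_k)$
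**Input:** A polygonal region $P$, possibly with holes, and convex polygons $Q_1,\dots,Q_k$, called *pieces*.
**Task:** Place translates of $\lambda Q_1,\dots,\lambda Q_k$ in $P$ without overlap, with the *scale* $\lambda$ as large as possible.

Two sets *overlap* if their interiors meet. Coordinates are rational, $n$ is the binary length of the input, and OPT is the optimal scale. By convexity, every scale below OPT is feasible.

Earlier approximation results either have a simple container or allow pieces to be left out. Alt et al. [7] pack convex polygons by translation into a rectangle whose area is within a constant factor of the minimum. Aamand et al. [1] treat strips and square bins, and Merino and Wiese [13] treat a square knapsack. For irregular regions, Hochbaum and Maass [12] approximate the *number* of equal squares arbitrarily well. The exact problem is NP-hard [11], even without holes [3], and exact packing of convex polygons with rotations is $\exists\mathbb R$-complete [2].

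Closest to our setting are the results of Adamaszek et al. [4] and Wiese [16] on independent sets of rectangles and of convex polygons that may be shrunk slightly; see [5] for the problem without shrinking. There the objects have fixed positions, and a small fraction of the optimum may be lost. In our problem the positions must be found and nothing may be lost. Repeating a partial packing does not help by itself, because a few long thin pieces can block every position of a piece that is still unplaced. We know of no earlier polylogarithmic guarantee for the scale, even for axis-parallel rectangles.

The paper is organized as follows. In Section 2 we show that no factor better than $O(\log\log n/\log n)$ is possible, unless P = NP, and we exclude constant factors for axis-parallel rectangles. In Section 3 we give the algorithm. Its main ingredient is a lemma that merges several overlapping packings into one, with no loss of pieces and a polylogarithmic loss of scale. Section 4 lists open problems.

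## 2. Upper Bounds on Approximation Factors

Both reductions start from 3SAT with three distinct literals per clause and exactly two occurrences of each literal. This problem is NP-complete [9]. The region $P$ is a union of thin strips. Most of them are *slots*, i.e., translates of pieces, and a piece is confined to its own slots even after shrinking. We use a tree of nested intervals, in which some pieces cover the children of a node and others follow a path from the root. A similar device appears in Pach et al. [14].

THEOREM 1. *There is a constant $c$ for which it is NP-hard to distinguish $\mathrm{OPT}\ge 1$ from $\mathrm{OPT}<c\log\log n/\log n$. This holds even if all pieces are parallelograms and $P$ is connected.*

PROOF. For a formula with $m$ clauses, $m$ large, let $q=\lceil\log m/\log\log m\rceil$ and $R=q^{2q}$. The construction and its analysis take the next two subsections.

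### 2.1. *Variable and Clause Pieces*

Each literal has a *field*, which is a copy of $[0,q]\times[0,R]$. The fields lie side by side, at distance 1 from each other. In a field, the $x$-intervals $[w-1,w]$, $w=1,\dots,q$, are the *windows*. For $0\le u\le 2q$, divide $[0,R]$ into $q^u$ equal *blocks* of level $u$. The blocks $[r,r+1]$ of level $2q$ are the *rows*.

There are two kinds of pieces.

- Each variable has a *vertical* piece for every level $u<2q$, every two blocks $b,b'$ of that level, and every two windows $w,w'$. This piece has a slot at $(b,w)$ in the field of the positive literal, and a slot at $(b',w')$ in the field of the negative literal.
- Each clause has a *horizontal* piece for every triple $(r_1,r_2,r_3)$ of rows. This piece has a slot in row $r_i$ of the field of the $i$th literal, for $i=1,2,3$.

Number the pieces $1,\dots,k$, and put $\eta=(k+1)^{-2}$ and $\tau=\eta/(10kqR)$. A horizontal piece $j$ is spanned by the vectors $(q,j\eta)$ and $(0,\tau)$. Its slot in row $r$ starts at the point $(0,\,r+j/(k+1))$. A vertical piece $j$ with blocks of length $h$ is spanned by $(j\eta h/R,\,h)$ and $(\tau,0)$. Its slot at $(b,w)$ starts at $(w-1+j/(k+1),\,\min b)$.

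Slots of the same kind are pairwise disjoint, and each lies strictly inside its row or window. Let $P$ be the union of all slots, a vertical bar of width $\tau$ along the left side of each field, and a horizontal bar of width $\tau$ that joins these bars below the fields. Then $P$ is connected. Since $k=m\,q^{O(q)}$, the instance has size polynomial in $m$.

Suppose the formula is satisfiable. Put each vertical piece into the field of the false literal, and each horizontal piece into the field of a true literal. This is a packing at scale 1.

### 2.2. *Smaller Pieces*

Now consider a packing at scale $3/q$. The *axis* of a piece is the segment joining the midpoints of its short sides.

LEMMA 2. *The axis of each piece contains a segment that lies in one of its slots and has at least $2/q$ times the length of that slot.*

PROOF. The region consists of at most $5k$ strips of width at most $\tau$. Any strip that is not a slot of this piece makes an angle with the axis whose sine is at least $\eta/(2R)$. Together, these strips cover a length of at most $5k\cdot 2\tau R/\eta=1/q$ of the axis. The rest of the axis lies in slots of the piece. These slots are in different fields, so only one of them is met. If its length is $L\ge1$, it contains a length of at least $3L/q-1/q\ge 2L/q$ of the axis. □

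Thus each horizontal piece *traverses* a whole window within its row. Each vertical piece traverses, within its window, a whole sub-block of its block. Call a field *closed* if it has a row that is traversed by vertical pieces in all $q$ windows. No horizontal piece can use that row, as two axes would cross.

For each variable, one of its two fields is closed. To see this, start with the block of level 0 in both fields, and with no window marked. Given the current blocks $b,b'$, choose unmarked windows $w,w'$. The piece for $(b,w,b',w')$ lies in one of the two fields. In that field, mark the chosen window and descend to a sub-block that the piece traverses. In the other field, descend to any sub-block. After at most $2q-1$ steps, all windows of one field are marked. Any row in its current block shows that this field is closed.

If all three fields of a clause were closed, the piece for the three corresponding rows could not be placed. So the literals whose fields are not closed are consistent, and they satisfy the formula. Hence $\mathrm{OPT}<3/q$ for an unsatisfiable formula, which proves Theorem 1. □

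### 2.3. *Axis-Parallel Rectangles*

Without different directions, we have to distinguish the pieces by their sizes. This requires exponentially large coordinates.

THEOREM 3. *For every fixed $\varepsilon>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge1$ from $\mathrm{OPT}<\min(\varepsilon,1)$, even for axis-parallel rectangles in a connected rectilinear region.*

PROOF. Fix an integer $q\ge4$ with $\lambda=2/q\le\varepsilon$. Put $W=4q$ and $\gamma=\lambda^2/(3q)$, and fix an integer $U>2q^2/\gamma^2$.

This time each *occurrence* of a literal has its own field. For an occurrence in clause number $c\ge1$, the field is a copy of $[0,W^c]\times[0,1]$, divided into $q$ equal windows. The pairs of fields with complementary literals split into two perfect matchings.

We build rows in $2U$ stages, using each matching in $U$ of them. Initially each field has the single row $[0,1]$. Suppose that all fields have $N$ rows at the start of a stage. For each matched pair $J,J'$, create $N^2q^2$ vertical pieces: one for every choice of a row $r$ and window $w$ of $J$, and a row $r'$ and window $w'$ of $J'$.

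The $j$th vertical piece created overall has height $W^{-j}$. Reserve for it a private interval of this length inside $r$, and give it a slot over that interval in window $w$. Do the same in $J'$. Then divide every newly reserved interval into $q$ equal parts. These are the rows of the next stage, $N^2q^3$ in each field. There is always enough room, because $\sum_{i>j}W^{-i}<W^{-j}/q$.

Let $k_0$ be the number of vertical pieces, and give piece $j$ the width $W^{j-k_0-1}$. The widths add up to less than 1, so we can give the vertical slots disjoint $x$-projections strictly inside their windows. Let $N^*$ be the final number of rows per field, which depends only on $q$. Clause $c$ gets $N^*$ horizontal pieces of width $W^c$ and height $W^{-k_0-1-c}$. A slot of that size runs through the middle of each final row in the three fields of the clause.

To connect the region, cross the horizontal slots of each field by a vertical bar that avoids the vertical slots. Cross all these bars by one horizontal bar below the fields. The bars are thinner than $\lambda$ times any side of a piece. The instance has polynomial binary length.

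If the formula is satisfiable, put the horizontal pieces of each clause into one of its true fields, and every vertical piece into its false field. This gives scale 1.

Conversely, consider a packing at scale $\lambda$. Parallel strips of $P$ are disjoint, and perpendicular strips are disjoint or cross completely. Therefore every axis-parallel rectangle in $P$ lies in a single strip. A slot of a different size is too small for an unscaled piece by a factor of at least $W>1/\lambda$ in one direction. So every piece lies in a slot of its own size.

Each vertical piece traverses one of the $q$ rows of its interval. Call this row *blocked* in the window of the piece, along with all later rows inside it. Let $\varphi_J$ be the fraction of unblocked (row, window) pairs of $J$ at the current stage. It never increases, since all rows have equally many successors.

In a stage that matches $J$ with $J'$, there are $\varphi_J\varphi_{J'}N^2q^2$ pieces for which both $(r,w)$ and $(r',w')$ are unblocked. Each of them blocks a new pair among the $N^2q^4$ pairs of one field. Hence $\varphi_J+\varphi_{J'}$ drops by at least $\varphi_J\varphi_{J'}/q^2$. By the choice of $U$, one of any two complementary fields ends with $\varphi<\gamma$.

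A slot contains at most $\lambda^{-2}$ pieces, by area. So each clause has a field in which at least $\lambda^2N^*/3$ rows contain a horizontal piece. Such a piece traverses a window, and its row must be unblocked there. This field has $\varphi\ge\gamma$. The literals of these fields are consistent and satisfy the formula. □

## 3. A Polylogarithmic Approximation Algorithm

We use the following notation.

DEFINITION 4.

- $A\preceq B$ means that $B$ contains a translate of $A$.
- A *plank* is a parallelogram with two vertical sides. Their length is its *height*. Its projection on the $x$-axis is its *base*.
- A *layer* is a set of pairwise nonoverlapping planks, any two of which have equal or nonoverlapping bases.
- A plank $T$ *holds* a set of convex polygons *at scale* $\alpha$ if $\alpha Q\preceq T$ for each member $Q$, and the total area of the polygons $\alpha Q$ is at most the area of $T$.

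The algorithm first distributes the pieces over a few layers, ignoring overlap between different layers. It then merges the layers.

ALGORITHM 5.
**Input:** A region $P$ and pieces $Q_1,\dots,Q_k$.
**Output:** A packing of all pieces.

1. For each power of two $\lambda$ between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$, try to distribute the pieces $\lambda Q_i$ over layers (Lemma 9). Keep the largest $\lambda$ for which this succeeds.
2. Find nonoverlapping planks that hold the planks of all these layers (Lemma 10).
3. Pack the old planks into the new ones, and the pieces into the shrunken old planks (Lemma 7).

THEOREM 6. *For any polygonal region and any list of convex pieces, Algorithm 5 computes a packing by translations at scale $\Omega(\mathrm{OPT}/\log^{45}n)$. Its expected running time is polynomial in the binary input length $n$.*

The proof needs four lemmas.

### 3.1. *Packing into One Plank*

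Part (c) below uses the idea of Alt et al. [7] of sorting pieces by slope; see also [1].

LEMMA 7.

(a) *Every convex polygon $Q$ contains a plank $B$ with $Q\preceq4B$. If $Q$ is a trapezoid with vertical parallel sides, one of which may be a point, the base of $B$ can be taken as the middle half of the projection of $Q$.*

(b) *If a convex subset $X$ of a plank $V$ has area at least $\beta\cdot\mathrm{area}(V)$, then $(\beta/4)V\preceq X$.*

(c) *If a plank $T$ holds a set of convex polygons at scale $\alpha$, they can be packed into $T$ at scale $\alpha/24$ in polynomial time.*

PROOF. (a) Let $p$ and $p'$ be a leftmost and a rightmost vertex, at horizontal distance $a$. Let $r$ be a vertex at the largest vertical distance $h$ from the line $pp'$. Then $Q$ lies in a plank of width $a$ and height $2h$. The triangle $pp'r$ contains a plank of the same slope, with width $a/2$ and height $h/2$. For a trapezoid of mean height $h$, use a plank of height $h/2$ centered on the line through the midpoints of the vertical sides.

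(b) Map $V$ affinely to the unit square. The inradius of a convex set is at least its area divided by its perimeter. So $X$ contains a disk of radius $\beta/4$, and hence a square of side $\beta/4$.

(c) Map $T$ to the unit square, keeping vertical lines vertical. Apply (a) to each polygon $\alpha Q$, and extend each resulting plank so that its width becomes the next power of two. The extended planks have total area at most 2. Each has width and height at most 1, and rises or falls by at most 2.

For each width, take the planks in order of increasing slope and stack their left sides upwards along a vertical line. They do not overlap. Start a new stack whenever the total height reaches 1. Each stack has vertical extent at most 6. A completed stack has area at least its width, so the completed stacks have total width at most 2. There is at most one incomplete stack per width, so those also have total width at most 2. All planks therefore fit into a square of side 6, and (a) gives the claim. □

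### 3.2. *Distributing the Pieces over Layers*

The next lemma is a simple case of a metric Ramsey theorem; compare Bartal et al. [6].

LEMMA 8. *Any $N\ge2$ items with real values can be divided into $O(\log N)$ classes in polynomial time, such that the following holds with $\Lambda=O(\log^2N)$. Every subset of a class whose values have diameter $\Delta>0$ has a gap of length at least $\Delta/\Lambda$ between two consecutive values.*

PROOF. Let $\nu=2\lceil\log_2N\rceil$ and $\Lambda=2\nu^2+2$. Consider a set $Z$ of diameter $\Delta>0$. By symmetry, assume that at most half of its items lie strictly left of the midpoint of its range. Divide this left part of the range into $\Lambda/2$ half-open intervals of length $\Delta/\Lambda$, and let $z_j$ be the number of items in the first $j$ intervals.

Since $z_1\ge1$ and $(1+1/\nu)^{\nu^2}>N$, some $j$ has $z_{j+1}\le(1+1/\nu)z_j$. Set aside the items of interval $j+1$, charge $1/\nu$ to each item on their left, and recurse on both sides. An item is charged at most $\log_2N$ times, so at most half of all items are set aside.

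The surviving items form one class. For a subset of it, the first split that separates the subset gives the required gap. Repeat with the items set aside. □

LEMMA 9. *There are $K=O(\log^5n)$ and $\alpha=\Omega(1/\log^5n)$, and a polynomial procedure with the following properties. It either fails, or returns at most $K$ layers in $P$ and an assignment of all pieces to their planks, such that each plank holds its pieces at scale $\alpha$. It does not fail if $\mathrm{OPT}\ge1$.*

PROOF. Assume $\mathrm{OPT}\ge1$. For any set $A$ of pieces, we find one layer that holds $\Omega(|A|/\log^4n)$ of them. Repeating this on the unassigned pieces finishes within $K=O(\log^5n)$ rounds. The procedure reports failure if pieces remain after $K$ rounds.

*Step 1: Slabs.* The vertical lines through the vertices of $P$ define *elementary slabs*, and they cut $P$ into trapezoids. Build a balanced binary tree over the elementary slabs. Each node represents a slab, and slabs of the same depth do not overlap.

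Let $B_i\subseteq Q_i$ be the plank from Lemma 7(a), positioned as in a fixed packing at scale 1. For some $\mu=O(\log n)$, each $B_i$ is cut into at most $\mu$ parts, each of which spans a slab of the tree or lies in one trapezoid. Let $B_i'$ be the widest part. Then
$$Q_i/(4\mu)\preceq B_i'. \tag{1}$$
The *type* of piece $i$ is the depth of the slab spanned by $B'_i$, or else "trapezoid". There are $O(\log n)$ types.

*Step 2: Candidates.* We define polynomially many *candidate* planks, without knowing the fixed packing. Put $\alpha_1=1/(64\mu)$.

Each trapezoid contributes its plank from Lemma 7(a). By (1), this candidate holds at scale $\alpha_1$ all pieces of type "trapezoid" whose parts lie there.

For a slab of the tree, rescale the $x$-axis so that the slab is $-1\le x\le1$. Write $(o,\theta,h)$ for the plank $|y-o-\theta x|\le h/2$ across the slab, and call $o$ its *offset*. For each slope $\theta$ of a plank $B_i$, the offsets $o$ for which the segment $(o,\theta,0)$ lies in $P$ form polynomially many closed intervals. The candidates of the slab are the planks $(o,\theta,\delta/2)\subseteq P$ such that

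- $\delta$ is a power of two, and is at least a quarter of the smallest height of any $B_i$;
- $o$ is a multiple of $\delta/4$ within distance $3\delta$ of an endpoint of its interval.

Call two candidates $(o,\theta,h)$ and $(o',\theta',h')$ *compatible* if
$$|o-o'|\ge\tfrac12\max\{|\theta-\theta'|,\,h,\,h'\}.$$
We claim that the pieces whose chosen parts span this slab can be assigned to pairwise compatible candidates that hold them at scale $\alpha_1$.

Write $B_i'=(o_i,\theta_i,h_i)$. These parts do not overlap, so $|o_i-o_j|\ge|\theta_i-\theta_j|$. Let $d_i\ge h_i/2$ be the distance from $o_i$ to the nearer endpoint of its interval. Let $\delta_i$ be the power of two in $(d_i/2,d_i]$.

Process the pieces by decreasing $\delta_i$. Piece $i$ joins an earlier *leader* $j$ if $|o_i-o_j|\le\delta_j$. If there is no such leader, it becomes one. For a leader $j$, round $o_j$ to a nearest multiple $o_j'$ of $\delta_j/4$. Then $C_j=(o_j',\theta_j,\delta_j/2)$ is a candidate.

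For two leaders, $|o_i-o_j|>\max\{\delta_i,\delta_j\}$. Hence $|o_i'-o_j'|\ge\frac34|o_i-o_j|$, and their candidates are compatible. The parts belonging to leader $j$ lie without overlap in $(o_j,\theta_j,8\delta_j)\preceq16C_j$. Together with (1), this proves the claim.

*Step 3: A tree of choices.* Apply Lemma 8 to the offsets and to the slopes of the candidates in a slab, and intersect the two partitions. This gives $O(\log^2n)$ classes, with a common $\Lambda=O(\log^2n)$.

Split each class recursively, down to single candidates. If the current set has at least two members and its offsets have diameter $\Delta$, use the first rule that applies:

1. If some member has height greater than $2\Delta$, separate it from the rest by an OR node.
2. If the slopes have diameter greater than $2\Lambda\Delta$, split at their largest gap by an OR node.
3. Otherwise $\Delta>0$. Split at the largest gap of the offsets by an AND node.

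An OR node separates only incompatible candidates. Two candidates separated by an AND node satisfy
$$|o-o'|\ge\Delta/\Lambda,\qquad|\theta-\theta'|\le2\Lambda\Delta,\qquad h,h'\le2\Delta.$$
The *core* of a candidate is obtained by shrinking it about its center by the factor $\xi=1/(4\Lambda^2)$. The cores of two such candidates do not overlap, since $\xi|\theta-\theta'|+\xi(h+h')/2\le\Delta/\Lambda$.

Join the classes of each slab by OR nodes, and the slabs of each depth by AND nodes. Join all trapezoid candidates by AND nodes. Finally, join the trees of the different types by OR nodes. This gives one binary tree of polynomial size.

A *selection* is a set of leaves in which every two have an AND node as their lowest common ancestor. The cores of a selection form a layer. If a candidate holds some pieces at scale $\alpha_1$, its core holds them at scale $\alpha=\xi\alpha_1=\Omega(1/\log^5n)$.

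Take the most frequent type in $A$. If it is a depth, keep in each slab the class that receives the most pieces of $A$ in Step 2. This shows that some selection holds a set $A^*\subseteq A$ of $\Omega(|A|/\log^3n)$ pieces at scale $\alpha_1$.

*Step 4: Finding a selection.* We use a recursive greedy method, in the manner of Chekuri and Pál [10]. It is called at a node $v$ with a set $X$ of available pieces.

- At a leaf $C$, consider the pieces of $X$ with $\alpha_1Q_i\preceq C$. Take them by increasing area for as long as $C$ holds them.
- At an OR node, call both children with $X$, and keep the result with more pieces.
- At an AND node, first call the child with fewer leaves. Then call the other child with the remaining pieces, and combine the results.

Each node is called once, and the result is a selection. Let $n_v$ be the number of leaves below $v$, let $A_v^*$ be the part of $A^*$ assigned below $v$, and let $g_v$ be the number of pieces returned. We show by induction that
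$$|A_v^*\cap X|\le(1+\log_2n_v)\,g_v.$$
At a leaf, the greedy choice takes as many pieces as possible. At an OR node, all of $A_v^*$ lies below one child. At an AND node, the first child has $n_1\le n_v/2$ leaves and takes away at most $g_1$ pieces from the second. Hence
$$|A_v^*\cap X|\le(1+\log_2n_1)g_1+g_1+(1+\log_2n_2)g_2\le(1+\log_2n_v)(g_1+g_2).$$
The call at the root with $X=A$ therefore assigns $\Omega(|A|/\log^4n)$ pieces. □

### 3.3. *Merging the Layers*

LEMMA 10. *Suppose we are given $K$ nonempty layers with at most $n$ planks in total. In expected polynomial time, we can find nonoverlapping planks inside their union that together hold all the given planks at scale $\Omega(1/(K^6\log^{10}n))$.*

PROOF. Let $D=\lceil c_0K\ln n\rceil$ for a sufficiently large constant $c_0$. Let $M$ be the smallest power of two with
$$M>6912\,KD^2U^3,\qquad\text{where } U=\lceil\log_2(nM)\rceil+1. \tag{2}$$
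Then $U=O(\log n)$ and $M=O(K^3\log^5n)$.

*Tiles.* For a plank of width $a$, let $\omega$ be the power of two in $(a/(4M),\,a/(2M)]$. Trim the plank to the leftmost $M$ dyadic intervals of length $\omega$ in its base. This keeps at least a quarter of its width, and layers remain layers. Divide each trimmed plank $V$ into an $M\times M$ grid of *tiles*, each a translate of $V/M$. The bases of any two tiles are nested or do not overlap.

*Hosts and guests.* Order the trimmed planks by decreasing $\omega$, breaking ties by increasing layer number. A plank $V$ becomes a *guest* of an earlier host $H$ if $\mathrm{area}(V\cap H)\ge\mathrm{area}(V)/M$. If there is no such host, $V$ becomes a *host*.

By Lemma 7(b), each guest $V$ of $H$ satisfies $V/(4M)\preceq H$. The planks of one layer do not overlap, so $H$ and its guests have total area at most $MK\cdot\mathrm{area}(H)$. Thus $H$ holds itself and its guests at scale $1/(4M)$. Any single tile of $H$ then holds the corresponding untrimmed planks at scale $1/(16M^2)$. It remains to select one tile of every host, such that the selected tiles do not overlap.

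We will use the following fact:

(∗) *A host $H$ overlaps fewer than $9M$ tiles of any later host $V$.*

Indeed, $H$ contains fewer than $M$ tiles of $V$, since $V$ is not a guest. Every other overlapped tile is crossed by one of the four sides of $H$, and a line crosses fewer than $2M$ tiles.

*The selection process.* Initially, all tiles of all hosts form one *group*. A round consists of the following steps, with independent random choices in each group.

1. Split each group according to the inclusion-maximal bases of its tiles. In each resulting group, one base $I$ contains all the others.
2. In each group, take the lowest-numbered layer that has a tile with base $I$ there. The tiles of this layer in the group form the *front*. They all have base $I$. Number them from bottom to top.
3. With probability $1/(2K)$, the group is *active*. In that case, for each $j=0,\dots,U-1$, divide the front into *$j$-blocks* of $2^j$ consecutive tiles, the last one possibly shorter. *Drop* each block independently with probability $1/(2U)$. Select all front tiles that lie in no dropped block.
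4. Remove the front, and all tiles that overlap a selected tile. The selected tiles divide the vertical strip over $I$ into gaps. The remaining tiles of each gap form a new group.

Tiles of different groups never overlap, and remaining tiles never overlap selected ones. So the selected tiles are pairwise nonoverlapping. Each round removes one layer from each group, so no tile remains after $K$ rounds.

Fix a host $V$. Say that $V$ is *spread* if, after step 1 of some round, it has tiles in at least $D$ groups.

A tile present in a group is eventually selected if three things happen: its groups are inactive until it belongs to the front, that group is active, and none of its $U$ blocks is dropped. This has probability at least
$$\Big(1-\frac1{2K}\Big)^{K}\cdot\frac1{2K}\cdot\Big(1-\frac1{2U}\Big)^{U}\ge\frac1{8K}.$$
Different groups evolve independently. Once $V$ is spread, it therefore fails to get a tile with probability at most $e^{-D/(8K)}\le1/(4n)$. The next claim shows that $V$ is unlikely to lose many tiles without becoming spread.

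CLAIM 11. *Let $\Theta=6912\,U^3DM$, and consider one group after step 1. With probability at least $1-Ue^{-D/4}$, either fewer than $\Theta$ tiles of $V$ are removed from it, or its remaining tiles of $V$ lie in at least $D$ new groups.*

PROOF. If $V$ belongs to the layer of the front, it has at most $M<\Theta$ tiles in the group. Otherwise we may assume that the group is active. Every front tile then belongs to a host that precedes $V$.

By convexity, the front tiles overlapped by a tile $t$ of $V$ are consecutive. Call them the *span* of $t$. Say that $t$ has *level* $j$ if its span has size in $(2^{j-1},2^j]$. A tile with an empty span is not removed. The front has at most $nM$ tiles, so $0\le j<U$.

Fix $j$. A span of level $j$ meets at most two $j$-blocks. Conversely, a given $j$-block meets the spans of at most $54M$ tiles of level $j$. To see this, note that each such span lies in this block and its two neighbors, and contains a front tile whose number is divisible by $\lceil2^{j-1}\rceil$. There are at most six such front tiles, and (∗) applies to each.

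Now fix the random choices for all block sizes other than $2^j$. Call a tile of level $j$ *exposed* if its span contains a front tile that lies in none of the blocks dropped so far. Only exposed tiles of this level can be removed.

Put $s=32U^2D$, and suppose that at least $216Ms=\Theta/U$ tiles are exposed. Each of them shares a $j$-block with at most $108M$ tiles of level $j$, itself included. So we can greedily choose $2s$ exposed tiles $t_1,\dots,t_{2s}$ whose spans meet disjoint sets of $j$-blocks. Order them by their spans, from bottom to top.

Call $i$ *good* if all $j$-blocks meeting the span of $t_{2i-1}$ are dropped, and none of those meeting the span of $t_{2i}$ is dropped. These $s$ events are independent, and each has probability at least $1/(16U^2)$. The expected number of good indices is at least $2D$. By Chernoff's bound, there are at least $D$ of them with probability at least $1-e^{-D/4}$.

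If $i$ is good, then $t_{2i-1}$ remains, and the span of $t_{2i}$ contains a selected tile. This selected tile separates $t_{2i-1}$ from $t_{2i'-1}$ for every good $i'>i$. Hence the good indices give tiles of $V$ in distinct groups.

If fewer than $\Theta/U$ tiles are removed at every level, fewer than $\Theta$ are removed in all. A union bound over the $U$ levels proves the claim. □

Until $V$ is spread, it has tiles in fewer than $D$ groups in each of at most $K$ rounds. The conclusion of Claim 11 holds for all these groups, except with probability at most $KDUe^{-D/4}\le1/(4n)$. In that case $V$ must become spread. Otherwise it would lose fewer than $KD\Theta<M^2$ tiles, by (2), whereas all its $M^2$ tiles are eventually removed.

So each host gets a tile with probability at least $1-1/(2n)$, and all hosts do with probability at least $\frac12$. We repeat the process until this happens. □

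PROOF OF THEOREM 6. The value OPT lies between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. For the lower bound, put all pieces side by side in a small square inside $P$. For the upper bound, compare areas. Step 1 thus makes polynomially many calls on inputs of polynomial length, and by Lemma 9 it keeps a value $\lambda\ge\mathrm{OPT}/2$.

After planks without pieces are discarded, we have at most $k\le n$ planks in $O(\log^5n)$ layers. They hold the pieces $Q_i$ at scale $\Omega(\lambda/\log^5n)$. By Lemmas 10 and 7(c), these planks can be packed into $P$ at scale $\Omega(1/\log^{40}n)$. A second application of Lemma 7(c) packs the pieces into the shrunken planks, at scale $\Omega(\lambda/\log^{45}n)$. All numbers involved are rationals of polynomial length. Randomness is used only in Lemma 10, so the guarantee on the scale always holds. □

The theorem remains true if each piece comes with an explicit finite list of congruent copies, any one of which may be used. In the proof of Lemma 9, we generate candidates for the slopes of all listed copies. A leaf accepts a piece if one of its copies fits, and this copy is used from then on.

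## 4. Conclusions

For convex pieces under translation in a region with holes, a polylogarithmic loss of scale suffices to pack every piece in expected polynomial time. A nearly logarithmic loss is unavoidable unless P = NP, or, for randomized algorithms, unless NP $\subseteq$ BPP. The exponents are far apart. We have not tried to optimize the value 45, and the algorithm is not meant for practical use. It would be interesting to know whether a factor of $\Omega(1/\log n)$ can be reached, and whether Lemma 10 can be made deterministic.

Our algorithm does not cover arbitrary rotations or nonconvex pieces. For rotations, the missing ingredient is a polynomial set of candidates in Lemma 9. The merging lemma is not affected.

Both hardness proofs depend on the holes between crossing slots. The conjecture of Baur and Fekete [8] that packing equal squares is polynomial in simple rectilinear polygons fails unless P = NP [3]. The absence of holes may still help with approximation.

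PROBLEM 12. *Is there a constant-factor approximation for $\max_\lambda\mathrm{PACK}(Q_1,\dots,Q_k)$ when $P$ is a simple rectilinear polygon and the pieces are axis-parallel rectangles?*
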